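# The Approximability of Highway Pricing with Global Envy-Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the highway problem, a seller prices the $m$ segments of a road so as to maximize the revenue from bidders who each request one subpath. We study the version with unlimited availability in which prices must be globally envy-free: a shorter trip may never cost more than a longer one. Grigoriev, van Loon, Uetz and Vredeveld gave an $O(\log B)$-approximation for valuations in $[1,B]$ and conjectured that a constant factor is attainable. We show that the conjecture fails unless P = NP. For every sufficiently large constant $B$, approximation within a factor $\Omega(\log B)$ is NP-hard, so their guarantee has the optimal order. We also show that, in terms of the length of the highway, the approximation threshold is $\Theta(\log\log m)$. A randomized polynomial time algorithm attains this order, and no smaller order is attainable unless NP has randomized quasi-polynomial time algorithms. The proofs rest on a correspondence between globally envy-free prices and norms on the integers.

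**Keywords:** Highway problem, price optimization, approximation algorithms, hardness of approximation, additive combinatorics

## 1 Introduction

Suppose that the operator of a toll road knows which trip each driver wants to make, and what the driver is prepared to pay for it. The operator sets a toll for every segment. A driver travels if the tolls along her trip add up to at most her valuation. Tolls that maximize revenue may charge one driver more for a short trip than another driver pays for a long one. *Global envy-freeness*, introduced by Grigoriev, van Loon, Uetz and Vredeveld [11], forbids this.

The condition was proposed as a way to make pricing easier. When it is imposed on all sets of items, most prices are forced to be nearly equal, and a problem that is otherwise hard to approximate admits a PTAS [11]. On a highway, however, it is natural to impose it on trips only. For that problem, [11] gives a logarithmic approximation and ends with the conjecture that a constant factor is possible.

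We determine the approximability of this problem up to constant factors. It turns out to be harder than both the problem with the full condition and the highway problem with no condition at all.

### 1.1 Model

The items $I=\{1,\dots,m\}$, with $m\ge4$, are the segments of the highway, and their availability is unlimited. Each of $n$ explicitly listed bidders $j$ requests an interval $I_j\subseteq I$ and has a valuation $b_j\in[1,B]$. For item prices $p_i\ge 0$ we write $p(I')=\sum_{i\in I'}p_i$.

**Definition 1.** *A pricing $p$ is globally envy-free if*
$$p(I')\le p(I'')\quad\text{for all intervals } I',I''\subseteq I \text{ with } |I'|<|I''|. \tag{1}$$
*Its revenue is the sum of $p(I_j)$ over all bidders with $p(I_j)\le b_j$. The highway problem with global envy-freeness asks for such a pricing of maximum revenue.*

We denote the maximum revenue by OPT. We denote by UNI the maximum revenue of a *uniform* pricing, in which all items have the same price. Uniform pricings satisfy (1), and the best one is found by trying the prices $b_j/|I_j|$. A *singleton* is a bidder $j$ who requests a single item $i_j$.

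A $\rho$-approximation algorithm returns a globally envy-free pricing with revenue at least $\mathrm{OPT}/\rho$. A randomized algorithm must reach this revenue with probability at least $1/2$. Logarithms have base 2, and "poly" stands for a polynomial in the input length.

### 1.2 Related work

The highway problem without condition (1) is due to Guruswami et al. [12]. Balcan and Blum [3] gave an $O(\log m)$-approximation, which Gamzu and Segev [7] improved to $O(\log m/\log\log m)$. The problem is strongly NP-hard [5], and Grandoni and Rothvoß [8] found a PTAS. These algorithms do not enforce (1).

With condition (1), the problem is NP-hard and uniform pricing is an $O(\log B)$-approximation [11]; see also the journal version [9], where the condition is called monotonicity. Grigoriev, van Loon and Uetz [10] prove NP-hardness under further restrictions, and give a guarantee that depends on how much the valuations per item differ. We are not aware of an earlier inapproximability result under (1), or of a guarantee sublogarithmic in $m$.

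Several of our tools are borrowed. The reduction starts from the PCP theorem [1, 2] and parallel repetition [15]. The decoding of long codes through intersecting families in Lemma 4 follows Dinur, Guruswami, Khot and Regev [4]. The bound on such families goes back to Frankl [6], and we prove the version we need by a coupling in the manner of Marton [14]. Greedy dissociated sets and maximal packings of translates are standard devices of additive combinatorics [16].

### 1.3 Our results

Section 2 shows that, up to constant factors, pricing under (1) amounts to choosing a norm on $\mathbb Z$ whose values match as many valuations as possible.

In Section 3 we prove that it is NP-hard to approximate the problem within a factor $\Omega(\log B)$, for every sufficiently large constant $B$. We also exclude a factor $o(\log\log m)$, unless NP has randomized quasi-polynomial time algorithms. Both results hold even if all bidders are singletons, a case that is trivial without (1).

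In Section 4 we give a matching randomized polynomial time $O(\log\log m)$-approximation for arbitrary valuations. Uniform pricing, by contrast, can lose a factor $\Omega(\log m)$.

The two sections also determine how much time a constant factor requires. For every sufficiently large constant $\rho$, there is a deterministic $\rho$-approximation with running time $\exp(m^{\varepsilon})\cdot\mathrm{poly}$, where $\varepsilon=2^{-\Theta(\rho)}$. Under the Exponential Time Hypothesis (ETH) [13], this is best possible up to the constant hidden in $\Theta(\rho)$.

## 2 Globally envy-free prices and norms

A *norm* on an abelian group is a function $N$ with values in $[0,\infty]$ such that $N(0)=0$, $N(-x)=N(x)$ and $N(x+y)\le N(x)+N(y)$. Positive multiples of a norm are norms, and so is its minimum with a positive constant.

Finitely many integers $z$ with weights $w_z\ge0$ *generate* the norm
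$$N(x)=\inf\Big\{\sum_z|a_z|w_z \;:\; x=\sum_z a_z z,\ a_z\in\mathbb Z\Big\}.$$
This is the largest norm on $\mathbb Z$ with $N(z)\le w_z$ for all generators $z$.

We first show that every norm can be charged on every second item.

**Lemma 1.** *Let $N$ be a norm on $\mathbb Z$ and let $o\in\mathbb Z$. Let $R$ be the sum of $N(i_j-o)$ over all singletons $j$ with $N(i_j-o)\le b_j$. Then there is a globally envy-free pricing with revenue at least $R/2$.*

*Proof.* Replace $N$ by $\min\{N,B\}$, which does not decrease $R$. Fix $e\in\{0,1\}$, let $a_x=N(2x+e-o)$ and $P=2B$, and set
$$p_{2x+e}=a_x,\qquad p_{2x+e+1}=P-\tfrac12(a_x+a_{x+1}).$$
An interval of $2k$ items costs $kP\pm\frac12(a_{x+k}-a_x)$ for some $x$. An interval of $2k+1$ items costs either $kP+\frac12(a_x+a_{x+k})$ or $(k+1)P-\frac12(a_x+a_{x+k+1})$.

With $\nu_k=N(2k)$, the triangle inequality gives $|a_{x+k}-a_x|\le\nu_k\le a_x+a_{x+k}$. Hence the costs for lengths $2k$ and $2k+1$ lie, respectively, in
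$$\big[kP-\tfrac12\nu_k,\ kP+\tfrac12\nu_k\big]\quad\text{and}\quad\big[kP+\tfrac12\nu_k,\ (k+1)P-\tfrac12\nu_{k+1}\big].$$
This proves (1). One of the two choices of $e$ collects at least $R/2$. □

*Example 1.* Let $m=2^k-1$, and let $2^{v(i)}$ be the largest power of two dividing $i$. Let item $i$ be requested by $4^{v(i)}$ singletons with valuation $2^{k-v(i)}$. For each of the $k$ values of $v$, the valuations add up to $2^{2k-1}$, and $\mathrm{UNI}\le 2^{2k}$. The valuations are values of a norm, namely $2^k$ times the 2-adic absolute value. By Lemma 1, $\mathrm{OPT}\ge (k/4)\,\mathrm{UNI}$.

Conversely, every globally envy-free pricing is close to a norm on each of the *halves* $\{1,\dots,\lceil m/2\rceil\}$ and $\{\lceil m/2\rceil+1,\dots,m\}$.

**Lemma 2.** *Let $p$ be globally envy-free, and let $o$ be a cheapest item of one half. There is a norm $N$ on $\mathbb Z$ with $N(i-o)\le p_i\le 3N(i-o)$ for all other items $i$ of that half.*

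*Proof.* Let $k\ge1$ and $x,x+k,y,y+k\in I$. By (1), the intervals $[x,x+k-1]$ and $[x+1,x+k]$ both cost between $p([y+1,y+k-1])$ and $p([y,y+k])$. Therefore
$$|p_{x+k}-p_x|\le p_y+p_{y+k}. \tag{2}$$

Let $N$ be generated by the numbers $i-o$ with weights $p_i$, for $i\ne o$ in the half. Then $N(i-o)\le p_i$.

Now write $i-o$ as a sum of steps $\pm(i'-o)$ of total weight $w$. Each step has length at most $(m-1)/2$, so the steps can be ordered into a walk from $o$ to $i$ that stays in $I$. Indeed, step towards the middle of $I$ while steps of both signs remain; after that the walk is monotone. By (2), a step $\pm(i'-o)$ changes the price by at most $p_o+p_{i'}\le2p_{i'}$. There is at least one step, so $p_i\le p_o+2w\le3w$. □

The *level* of a singleton $j$ is $r_j=\lceil\log b_j\rceil$, and her *weight* is $2^{r_j}$. We write $w(S)$ for the total weight of a set $S$, and $J_r$ for the set of singletons of level $r$. The uniform price $2^{r-1}$ shows that
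$$w(J_r)\le 2\,\mathrm{UNI}. \tag{3}$$
A pair $(o,N)$ of an item and a norm on $\mathbb Z$ *fits* $j$ if
$$2^{r_j-1}<N(i_j-o)\le2^{r_j}.$$
For a positive integer $\Delta$, it *fits $j$ within $\Delta$* if $2^{r_j-\Delta}<N(i_j-o)\le2^{r_j+\Delta}$. Let FIT be the largest total weight fitted by one pair.

**Lemma 3.** *(a) $\mathrm{OPT}\le5\,\mathrm{UNI}+12\,\mathrm{FIT}$.*

*(b) A pair that fits singletons of total weight $w$ within $\Delta$ yields a globally envy-free pricing with revenue at least $w/(16\Delta)$.*

*Proof.* (a) Take an optimal pricing with largest price $p_{\max}$. An interval of $k\ge2$ items costs between $\lfloor k/2\rfloor p_{\max}\ge kp_{\max}/3$ and $kp_{\max}$. Comparing with the uniform price $p_{\max}/3$ shows that the non-singletons pay at most $3\,\mathrm{UNI}$. This is the argument of [11, Lemma 1].

In each half, take $(o,N)$ from Lemma 2. The singletons at $o$ pay at most UNI. Any other singleton $j$ of this half who pays a positive amount is fitted by $(o,2^tN)$ for some integer $t\ge0$, and then pays at most $3\cdot2^{r_j-t}$. Together these bidders pay at most $3\sum_{t\ge0}2^{-t}\,\mathrm{FIT}=6\,\mathrm{FIT}$.

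(b) On the given singletons, $t=\lceil\log N(i_j-o)\rceil-r_j$ takes at most $2\Delta$ values. Choose the value that carries the most weight. For the corresponding bidders, $2^{-t-1}N(i_j-o)$ lies in $(2^{r_j-2},2^{r_j-1}]$, and so is below $b_j$. Apply Lemma 1 to $2^{-t-1}N$. □

## 3 Complexity

All our lower bounds follow from one reduction.

**Theorem 1.** *There is a constant $C$ with the following property. Given an integer $L\ge2$ and a 3SAT instance of length $s$, one can construct in time $s^{2^{CL}}$ a number $W>0$ and a highway instance, consisting of singletons with valuations in $\{2,4,\dots,2^L\}$, such that*

1. *$\mathrm{OPT}\ge LW/4$ if the 3SAT instance is satisfiable,*
2. *$\mathrm{OPT}\le CW$ otherwise.*

Each of the $L$ levels will have weight $W$. A satisfying assignment gives a norm that fits half of every level. Without one, fitting an $\alpha$-fraction of one level confines many combinations of higher-level points to a few small clusters. This leaves room for only $O(\log^2(2/\alpha))$ further levels that are fitted equally well.

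### 3.1 Construction

By the PCP theorem [1, 2], we may replace the input in polynomial time by an equisatisfiable formula $\varphi$ with three distinct variables per clause, such that in the unsatisfiable case every assignment violates a constant fraction of the clauses. By duplicating some clauses we make their number a power of two. Let $\Omega$ be the set of all 0/1 assignments to the variables.

For an $\ell$-tuple $u$ of clauses, let $R_u$ be the set of assignments to the variables of $u$. Let $R_u^+\subseteq R_u$ consist of those that satisfy all clauses of $u$. A *neighbor* of $u$ is an $\ell$-tuple $v$ that selects one variable from each clause, and $R_v$ is the set of assignments to these variables. We regard functions on $R_u$ also as functions on $\Omega$.

The parallel repetition theorem [15] gives a constant $\beta>0$ with the following property. If $\varphi$ is unsatisfiable, then for any choice of $a_u\in R_u^+$ and $a_v\in R_v$, the probability that $a_u$ restricts to $a_v$ is at most $2^{-\beta\ell}$. Here $u$ is uniform, $v$ is a uniform neighbor of $u$, and a tuple with $R_u^+=\emptyset$ counts as a failure.

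A *test* is a pair $(u,T)$ with $T\subseteq R_u^+$. In a random test, $u$ is uniform and $T$ is a uniform subset of $R_u^+$. The next lemma is proved in Appendix A.

**Lemma 4.** *Let $\varphi$ be unsatisfiable, let $0<\alpha\le1$ and $t=\lfloor3\log(2/\alpha)\rfloor+1$, and suppose that $2^{-\beta\ell}<\alpha/(2t)$. From any set of tests of probability at least $\alpha$, one can choose a sequence of at most $3t$ tests $(u_i,T_i)$ and functions $\chi_i:R_{u_i}\to\{0,1\}$ such that $\chi_i$ vanishes on $T_i$ and $\sum_i\chi_i=1$ everywhere on $\Omega$.*

Choose $\ell=O(\log L)$ so that the lemma applies to all $\alpha\ge1/(4L)$. Let $K$ and $M$ be the least powers of two with $K\ge2L^3$ and $M\ge4KL8^\ell$. Let $\Gamma$ be the group of maps $\Omega\to\mathbb Z^L$ whose coordinates are multilinear integer polynomials of degree at most $3\ell L$. Write $e_r$ for the constant map equal to the $r$-th unit vector.

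We define lists $X_L,\dots,X_1$ of elements of $\Gamma$, whose lengths are powers of two. The list $X_L$ consists of $K$ copies of $e_L$. For $r<L$, consider the following experiment.

1. For each $r'>r$, draw pairwise independent uniform entries $y_{r',1},\dots,y_{r',K}$ of $X_{r'}$. To do so, index $X_{r'}$ by a finite field and evaluate a random affine function at $K$ fixed distinct points.
2. Draw a random test $(u,T)$.
3. For each pair $(r',k)$, draw $f_{r',k}:R_u\to\mathbb Z$, equal to zero on $T$ and with independent uniform values in $\{1,\dots,M\}$ elsewhere.
4. Output
$$g=e_r+\sum_{r'>r}\sum_{k=1}^K f_{r',k}\,y_{r',k}. \tag{4}$$

The experiment can be run on a fixed number of random bits. The list $X_r$ has one entry for each value of these bits. By induction its entries have degree at most $3\ell(L-r)$, and their coefficients have absolute value at most $2^{L^{O(1)}}$. Moreover,
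$$\log|X_r|\le2\sum_{r'>r}\log|X_{r'}|+L^{O(1)}\log s,$$
so $|X_L|\le\dots\le|X_1|\le s^{2^{O(L)}}$.

Next we place these elements on a line. Let $\mathcal Z$ be the set of nonzero elements of $\Gamma$ that are signed sums of at most $2^L$ list entries, with repetition allowed. Then $|\mathcal Z|\le s^{2^{O(L)}}$. We choose a homomorphism $\psi:\Gamma\to\mathbb Z$ that vanishes on no element of $\mathcal Z$. For this, choose the images of the monomial basis of $\Gamma$ one at a time from $\{0,\dots,|\mathcal Z|\}$. Each element of $\mathcal Z$ forbids at most one value, at its last nonzero coordinate, so a choice is always available.

Let $o_0=2+\max|\psi(g)|$, with the maximum over all list entries, and let $m=2o_0$ and $W=2^L|X_1|$. For each entry $g$ of $X_r$, create $W/(2^r|X_r|)$ singletons who request item $o_0+\psi(g)$ with valuation $2^r$. Every level then has weight $W$. Since $\Gamma$ has rank $s^{L^{O(1)}}$, the construction takes time $s^{2^{O(L)}}$.

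### 3.2 Analysis

*Proof of Theorem 1.* Suppose first that $\omega\in\Omega$ satisfies $\varphi$. Call an entry $g$ of $X_r$ *good* if $g(\omega)=e_r$. All entries of $X_L$ are good. For $r<L$, the restriction of $\omega$ lies in $T$ with probability $1/2$, so at least half of the entries are good by (4).

Let $N$ be generated by the numbers $\psi(g)$ for good entries $g$, with weight $2^r$ for entries of $X_r$. We claim that $N(\psi(g))=2^r$ for every good entry $g$ of $X_r$. Otherwise $\psi(g)=\psi(g')$, where $g'$ is a signed sum of fewer than $2^{r-1}$ good entries of levels below $r$. The choice of $\psi$ forces $g=g'$. But the $r$-th coordinate of $g(\omega)$ is 1, and that of $g'(\omega)$ is 0. This proves the claim, and Lemma 1 gives $\mathrm{OPT}\ge LW/4$.

Now suppose that $\varphi$ is unsatisfiable. Level $r$ has $W/2^r$ bidders, so $\mathrm{UNI}\le2W$. By Lemma 3(a), it remains to show that $\mathrm{FIT}=O(W)$.

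Fix a pair $(o,N)$, and define a norm on $\Gamma$ by $\|g\|=N(\psi(g))$. Call a list entry *fitted* if its bidders are fitted, and let $\alpha_r$ be the fitted fraction of $X_r$. Let $E(\alpha)=\{r:\alpha_r\ge\alpha\}$. We will prove that
$$|E(\alpha)|=O(\log^2(2/\alpha))\qquad\text{for }1/L\le\alpha\le1. \tag{5}$$
This suffices, because the fitted weight is
$$W\sum_r\alpha_r=W\int_0^1|E(\alpha)|\,d\alpha\le W+W\int_0^1O(\log^2(2/\alpha))\,d\alpha=O(W).$$

*Fixing the samples.* We may assume $|E(\alpha)|\ge2$. Let $r=\min E(\alpha)$, and consider the experiment that defines $X_r$. For any other $r'\in E(\alpha)$, Chebyshev's inequality bounds the probability that none of $y_{r',1},\dots,y_{r',K}$ is fitted by $1/(\alpha K)$. The probability that this happens for some such $r'$ is at most $L^2/K\le\alpha/2$.

We can therefore fix the outcome of step 1 so that both of the following hold:

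- For every $r'\in E(\alpha)\setminus\{r\}$, some sample from $X_{r'}$ is fitted. Call it $y_{r'}$.
- The output $g$ is fitted with conditional probability at least $\alpha/2$.

Consider the tests conditioned on which $g$ is fitted with probability at least $\alpha/4$. Together they have probability at least $\alpha/4$. Lemma 4 provides $h=O(\log(2/\alpha))$ of them, $(u_i,T_i)$, with functions $\chi_i$ that sum to 1.

*Few clusters.* For an integer vector $z=(z_{r',k})$, write $y(z)=\sum z_{r',k}\,y_{r',k}$. We claim that the vectors with entries in $\{0,\pm1\}$ can be colored with at most $(8/\alpha)^h$ colors so that
$$\|y(z)-y(z')\|\le h\,2^{r+2}\quad\text{whenever $z$ and $z'$ have the same color.} \tag{6}$$

Fix $i$. Given the test $(u_i,T_i)$, step 3 picks a uniform point of a box $\{1,\dots,M\}^d$, where $d\le KL8^\ell\le M/4$. The set $A$ of points that give a fitted output has size at least $\alpha M^d/4$. Let $\chi_iz$ be the vector with coordinates $\chi_i(a)z_{r',k}$, for $a\in R_{u_i}\setminus T_i$. All translates $A+\chi_iz$ lie in $\{0,\dots,M+1\}^d$, which has at most $2M^d$ points. So a maximal family of vectors $z$ with pairwise disjoint translates has at most $8/\alpha$ members.

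Assign to each $z$ a member $z^*$ of this family whose translate meets that of $z$. Then $\chi_i(z-z^*)$ is a difference of two points of $A$. By (4), and because $\chi_i$ vanishes on $T_i$, the element $\chi_i\,y(z-z^*)$ is a difference of two fitted entries of $X_r$. Its norm is thus at most $2^{r+1}$.

Color $z$ by the $h$ members assigned to it, one for each $i$. If $z$ and $z'$ have the same color, then $\|\chi_i\,y(z-z')\|\le2^{r+2}$ for each $i$. Summing over $i$ gives (6).

*Many separated points.* Suppose that $E(\alpha)$ contains levels $r_1<\dots<r_{2q}$, with $r_1\ge r+4+\log h$ and consecutive differences at least 3. The $2^q$ subset sums of
$$y_{r_2}-y_{r_1},\ \dots,\ y_{r_{2q}}-y_{r_{2q-1}}$$
have the form $y(z)$ with entries of $z$ in $\{0,\pm1\}$. The sums for two distinct subsets differ by $\sum_k\epsilon_ky_{r_k}$, where the $\epsilon_k\in\{0,\pm1\}$ add up to zero and are not all zero. Hence
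$$\psi\Big(\sum_k\epsilon_ky_{r_k}\Big)=\sum_k\epsilon_k\big(o_0+\psi(y_{r_k})-o\big).$$
Since $y_{r_k}$ is fitted, the $k$-th bracket has $N$-value in $(2^{r_k-1},2^{r_k}]$. If $k$ is the largest index with $\epsilon_k\neq0$, the norm of the difference therefore exceeds
$$2^{r_k-1}-2^{r_k}/7>2^{r_k-2}\ge h\,2^{r+2}.$$
By (6), the $2^q$ vectors have distinct colors, so $q\le h\log(8/\alpha)$.

To obtain such a sequence, discard the at most $5+\log h$ members of $E(\alpha)$ below $r+4+\log h$, and take every third remaining member. It follows that $|E(\alpha)|=O(h\log(8/\alpha))$, which is (5). □

**Corollary 1.** *There are constants $\delta,C'>0$ for which the following hold, even if all bidders are singletons.*

1. *For every sufficiently large constant $B$, it is NP-hard to approximate the highway problem with global envy-freeness within $\delta\log B$.*
2. *There is no randomized polynomial time $(\delta\log\log m)$-approximation, unless NP has randomized quasi-polynomial time algorithms.*
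3. *Under ETH, for no constant $\rho\ge1$ is there a deterministic $\rho$-approximation with running time $\exp(m^{\varepsilon})\cdot\mathrm{poly}$, where $\varepsilon=2^{-C'\rho}$.*

*Proof.* Any factor below $L/(4C)$ distinguishes the two cases of Theorem 1. For the first claim, take $L=\lfloor\log B\rfloor$. For the second, take $L=\lceil\log\log s\rceil$. The reduction then takes quasi-polynomial time, and $\log\log m\le(C+1)L$.

For the third, take $L=\lfloor4C\rho\rfloor+2$. If $C'$ is large enough, we decide 3SAT in time $\exp(s^{1/4})\,s^{O(1)}$. A formula with $V$ variables and no repeated clauses has length $O(V^3\log V)$. The time is thus $2^{o(V)}$, which ETH excludes. □

## 4 Approximation algorithms

Both algorithms of this section begin in the same way. They compute the best uniform pricing, and return it if nothing better is found. With $L=\lceil\log n\rceil$, they discard the singletons more than $L$ levels below the highest nonempty level. By (3), these have total weight at most UNI. After scaling all valuations by a power of two, the remaining levels are $0,\dots,L$.

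The algorithms try every origin $o\in I$, and we call $x_j=i_j-o$ the *position* of $j$. For the analysis, fix an origin and a norm $N^*$ that fit a set $S$ of remaining singletons with $w(S)\ge\mathrm{FIT}-\mathrm{UNI}$.

For a set $G$ of singletons, let $N_G$ be the norm generated by the positions $x_g$ with weights $2^{r_g}$. Then
$$N_G\ge N^*\qquad\text{whenever }G\subseteq S. \tag{7}$$
All weights are at least 1, so the ball $\{x:N_G(x)\le\tau\}$ lies in $[-m\tau,m\tau]$. It can be found, together with the values of $N_G$ on it, by a shortest path computation. All radii needed below are polynomial in $m$ and $n$.

### 4.1 A deterministic trade-off

**Theorem 2.** *For every integer $2\le h\le m$, the highway problem with global envy-freeness has a deterministic $O(\log h)$-approximation with running time $m^{O(hm^{1/h})}\cdot\mathrm{poly}$.*

*Proof.* Scan $S$ in order of nondecreasing level. Add $j$ to a set $G$ unless $x_j$ is a signed sum of fewer than $2h$ positions of earlier members of $G$. By (7), $N_G$ fits all of $S$ within $\lceil\log2h\rceil$.

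Distinct $h$-element subsets of $G$ have distinct sums of positions, since otherwise the last member of their symmetric difference would not have been added. Thus $\binom{|G|}{h}\le2hm+1$, and $|G|\le k:=\lceil3hm^{1/h}\rceil$.

The algorithm enumerates all sets of at most $k$ pairs of a position and a level, and applies Lemma 3(b) to the norms they generate. Lemma 3(a) gives the guarantee. The running time follows from $(L+1)^k\le k!\,e^{L+1}\le m^{O(k)}n^{O(1)}$. □

Taking $h=2^{\Theta(\rho)}$ gives the trade-off stated in Section 1.3. Taking $h=\lfloor\log m\rfloor$ gives an $O(\log\log m)$-approximation in time $m^{O(\log m)}\cdot\mathrm{poly}$.

### 4.2 A polynomial time algorithm

**Theorem 3.** *The highway problem with global envy-freeness has a randomized polynomial time $O(\log\log m)$-approximation.*

Put $\lambda=\lceil\log(8mn)\rceil$, so that $L+1\le\lambda$. In polynomial time we can guess $O(\lambda)$ bits. We first use sampling to give generators short names. We then guess a set $H$ that generates a small *multiple* of many of the positions in $S$. The remaining generators are found by dynamic programming over the levels.

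#### Short names for generators

Let $\alpha_r=|S\cap J_r|/|J_r|$ for nonempty $J_r$. Remove from $S$ all levels with $\alpha_r\le1/\lambda$. By (3), we still have $w(S)\ge\mathrm{FIT}-3\,\mathrm{UNI}$.

For each remaining level, define the integer $c_r\ge1$ by
$$4^{-c_r}<\alpha_r\le4^{1-c_r}.$$
Then $2^{c_r}\le2\sqrt\lambda\le\lambda$. The *cost* of a set $G\subseteq S$ is $\sum_{g\in G}c_{r_g}$. These quantities are used only in the analysis.

A *table* has $2\lambda$ rows. For each nonempty level $r$, each row contains a sequence of uniform samples from $J_r$, and all samples are independent. A *candidate* is a set of bidders obtained as follows. Choose $k\ge0$ distinct rows in increasing order, a nondecreasing sequence of $k$ levels, and positive integers $t_1,\dots,t_k$ with product at most $2^{36\lambda}$. From the $i$-th chosen row, take sample number $t_i$ of the $i$-th chosen level.

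A candidate has at most $2\lambda$ members. There are $2^{O(\lambda)}$ choices of rows and levels. For each of them, there are at most $2^{72\lambda}\big(\sum_{t\ge1}t^{-2}\big)^k=2^{O(\lambda)}$ choices of indices. Hence the number of candidates is polynomial. The algorithm needs only the first $2^{36\lambda}$ samples of each sequence, but in the analysis we regard the sequences as infinite.

**Lemma 5.** *Fix a set $S'\subseteq S$ that contains, on each level, either none or at least half of the members of $S$. Fix integers $1\le Q_r\le\lambda$. With probability at least $3/4$ over a random table, there is a set $G\subseteq S'$ with the following properties.*

1. *$\sum_{g\in G}\log(Q_{r_g}+1)\le2\lambda$. In particular, $|G|\le2\lambda$.*
2. *For each $r$, at least half of the bidders $j\in S'\cap J_r$ satisfy an integer relation*
$$q\,x_j=\sum_{g\in G,\ r_g\le r}a_gx_g,\qquad1\le q\le Q_r,\quad|a_g|\le Q_{r_g}. \tag{8}$$
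3. *Every subset of $G$ of cost at most $2\lambda$ is a candidate.*

*Proof.* Start with $G=\emptyset$ and treat the levels in increasing order. While more than half of $S'\cap J_r$ has no relation (8), take the next unused row. Add to $G$ the first level-$r$ sample in that row that belongs to $S'$ and has no relation (8).

The sums $\sum_ga_gx_g$ with $0\le a_g\le Q_{r_g}$ are distinct. Otherwise, the last bidder on whom two equal sums differ would have had a relation when she was added. These sums have absolute value at most $n\lambda m$, so
$$\prod_{g\in G}(Q_{r_g}+1)\le2n\lambda m+1\le2^{2\lambda}.$$
This holds whichever eligible bidders are added, so the rows do not run out. Properties 1 and 2 follow.

Let $t_g$ be the index at which $g$ was found. Given the earlier rows, each sample at level $r$ is eligible with probability at least $\alpha_r/4>4^{-c_r-1}$. Hence $\sum_gt_g4^{-c_{r_g}}$ has expectation at most $8\lambda$, and it is at most $32\lambda$ with probability at least $3/4$. In that event, the inequality $\log t\le2c+t4^{-c}$ gives $\sum\log t_g\le36\lambda$ over any subset of cost at most $2\lambda$. □

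#### Chains

Put $D=2\lambda^2$ and $\Delta=\lceil\log(16D^3)\rceil$. The algorithm draws two independent tables, and from now on a candidate may come from either one.

Fix a candidate $H$. The *order* $q_j$ of a bidder $j$ is the least integer $q\ge1$ with $N_H(qx_j)\le D2^{r_j}$, or $\infty$ if there is none. For a set $Y$ of bidders, let
$$d_Y(x)=\min\Big\{N_H\Big(x-\sum_{y\in Y}a_yx_y\Big): a_y\in\mathbb Z,\ |a_y|\le\lambda\Big\}.$$

**Definition 2.** *A chain for $H$ is a sequence of candidates $Y_r$, for $-\Delta\le r\le L+\Delta$, whose members have order at most $\lambda$. We require $Y_r=\emptyset$ for $r<0$, and for $r\ge0$,*
$$Y_r\setminus Y_{r-1}\subseteq J_r,\qquad d_{Y_r}(x_y)\le D^22^r\ \text{ for all }y\in Y_{r-1}. \tag{9}$$
*The norm of the chain is $F=N_{H\cup\bigcup_rY_r}$.*

Thus a chain may forget a generator once the current generators approximate it. The next lemma shows that the resulting errors do not multiply from level to level. The reason is that coefficients can be reduced modulo the orders.

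**Lemma 6.** *For every chain, every $r$ and every $x\in\mathbb Z$, we have $F(x)\le d_{Y_r}(x)+D2^r$. Conversely, $F(x)\le2^r$ implies $d_{Y_r}(x)\le7D^32^r$.*

*Proof.* Call $\sum|a_y|$ the *length* of a combination $\sum a_yx_y$. A combination of the members of a candidate with all $|a_y|\le\lambda$ has length at most $D$. The members of $Y_r$ have level at most $r$, so the first claim follows.

For the second claim, note that a coefficient $a$ of $x_y$ can be *reduced* modulo $q_y$ to one of absolute value at most $\lambda$. This changes the combination by an error of $N_H$-value at most $|a|D2^{r_y}$.

Take a representation of $x$ of weight at most $2^r$ in the generators of $F$, and reduce the coefficients of the members of the chain. We obtain
$$N_H\Big(x-\sum_ya_yx_y\Big)\le D2^r,\qquad|a_y|\le\lambda,$$
where $y$ ranges over the members of the chain of level at most $r$. By (9), each such $y$ belongs to $Y_{r_y}$.

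Let $\sigma_k$ be the part of this sum over levels at most $k$. We show by induction that $d_{Y_k}(\sigma_k)\le6D^32^k$, which for $k=r$ proves the lemma. For $k<0$ we have $\sigma_k=0$. For $k\ge0$ we proceed in three steps, measuring errors in $N_H$.

- By induction, $\sigma_{k-1}$ is a combination of $Y_{k-1}$ of length at most $D$, up to an error $3D^32^k$.
- By (9), this is a combination of $Y_k$ of length at most $D^2$, up to a further error $D^32^k$.
- Adding $\sigma_k-\sigma_{k-1}$ gives a combination of $Y_k$ of length at most $D^2+D\le2D^2$. Reducing its coefficients causes an error of at most $2D^32^k$.

The three errors add up to $6D^32^k$. □

Define $Z_r=\{x:d_{Y_r}(x)\le7D^32^r\}$. By Lemma 6,
$$\{x:F(x)\le2^r\}\ \subseteq\ Z_r\ \subseteq\ \{x:F(x)\le2^{r+\Delta-1}\}. \tag{10}$$
The *score* of a chain is
$$\sum_j2^{r_j}\Big(\mathbf 1[x_j\in Z_{r_j+\Delta}]-\mathbf 1[x_j\in Z_{r_j-\Delta}]\Big),$$
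summed over the singletons of levels $0,\dots,L$. By (10), no term is negative, and the term of $j$ is positive only if $F$ fits $j$ within $2\Delta$.

Given $H$, each indicator depends on a single pair $(r,Y_r)$, and (9) involves only consecutive sets. A chain of maximum score is therefore a longest path in an acyclic graph whose nodes are the pairs $(r,Y)$, with $Y$ a candidate. The graph has polynomial size. Its arcs and node weights are computed from sumsets of polynomially bounded integers, and hence in polynomial time.

> **Algorithm 1:** Highway pricing with global envy-freeness.
>
> **Input:** An instance, preprocessed as at the start of Section 4.
>
> Draw two independent tables and list their candidates.
> For every origin $o\in I$ and every candidate $H$ do:
> - Compute a chain for $H$ of maximum score, and its norm $F$.
> - Apply Lemma 3(b) to $(o,F)$ with parameter $2\Delta$.
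>
> **Output:** The best among these pricings and the best uniform pricing.

It remains to show that a good chain exists.

**Lemma 7.** *With probability at least $9/16$, some candidate $H$ has a chain of score at least $\mathrm{FIT}/4-O(\log\lambda)\,\mathrm{UNI}$.*

*Proof.* Apply Lemma 5 to the first table, with $S'=S$ and $Q_r=2^{c_r}$, and call the resulting set $H$. Its cost is at most $2\lambda$, so it is a candidate. Let $S_1\subseteq S$ be the set of bidders with a relation (8). It contains at least half of $S$ on each level. The right-hand side of (8) has $N_H$-value at most $D2^r$, so every $j\in S_1$ has order at most $2^{c_{r_j}}$.

*A bound from volume growth.* Let $A(\tau)=\{x:N_H(x)\le\tau\}$, and put
$$\tau_r=D^22^{r-1},\qquad\gamma_r=\log\frac{|A(2\lambda\tau_r)|}{|A(\tau_r)|}.$$
Since $1\le|A(\tau)|\le2m\tau+1$, telescoping along the residue classes of $r$ modulo $\lceil\log2\lambda\rceil$ gives
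$$\sum_{r=0}^L\gamma_r=O(\lambda\log\lambda). \tag{11}$$

Call a set of bidders *$r$-independent* if every nontrivial combination of their positions with coefficients in $\{0,\pm1\}$ has $N_H$-value above $D^22^r$. Let $Y$ be an $r$-independent set of at most $2\lambda$ bidders, all of level at most $r$ and of the same order $q\le\lambda$. We claim that
$$|Y|\le\gamma_r. \tag{12}$$
Indeed, the $2^{|Y|}$ sets $\sigma+A(\tau_r)$, for the subset sums $\sigma$ of the positions in $Y$, are pairwise disjoint. We have $N_H(q\sigma)\le2\lambda D2^r\le\lambda\tau_r$. So multiplication by $q$, which is injective on $\mathbb Z$, maps all these sets into $A(2\lambda\tau_r)$. This proves (12).

Obtain $S_2$ from $S_1$ by removing all levels with $\gamma_r>4^{-c_r}\lambda$. By (3), such a level contributes at most $2\alpha_r\mathrm{UNI}\le8\gamma_r\mathrm{UNI}/\lambda$ to $w(S_1)$. By (11), the total weight removed is $O(\log\lambda)\,\mathrm{UNI}$.

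*The remaining generators.* The set $S_2$ is independent of the second table. Apply Lemma 5 to that table, with $S'=S_2$ and all $Q_r=1$. We obtain a set $G\subseteq S_2$. Let $S_3\subseteq S_2$ be the set of bidders with a relation (8) with respect to $G$. Both applications of the lemma succeed with probability at least $9/16$, and then
$$w(S_3)\ge\mathrm{FIT}/4-O(\log\lambda)\,\mathrm{UNI}.$$

*The chain.* The *type* of $g\in G$ is the pair $(c_{r_g},q_g)$. Starting from empty sets, we construct $Y_r$ from $Y_{r-1}\cup(G\cap J_r)$ as follows. For every type that occurs in $G\cap J_r$, keep a maximal $r$-independent subset of the bidders of that type. Keep all bidders of the other types. By maximality,
$$d_{Y_r}(x_y)\le D^22^r\qquad\text{for all }y\in Y_{r-1}\cup(G\cap J_r), \tag{13}$$
so (9) holds.

The bidders of type $(c,q)$ change only at levels $r$ with $c_r=c$ and $\gamma_r\le4^{-c}\lambda$. By (12), each set of the sequence thus has at most $4^{-c}\lambda$ members of this type. As $q\le2^c$, its cost is at most
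$$\sum_{c\ge1}c\,2^c\,4^{-c}\lambda=2\lambda.$$
Hence every $Y_r$ is a candidate, and we have a chain.

*Its score.* By (13) and Lemma 6, $F(x_g)\le2D^22^{r_g}$ for all $g\in G$. For $j\in S_3$, the position $x_j$ is a signed sum of at most $2\lambda$ positions $x_g$ with $r_g\le r_j$. Thus $F(x_j)\le D^32^{r_j}$. On the other hand, all generators of $F$ belong to $S$, so $F(x_j)>2^{r_j-1}$ by (7). By (10), $x_j$ lies in $Z_{r_j+\Delta}$ and not in $Z_{r_j-\Delta}$. The score is therefore at least $w(S_3)$. □

*Proof of Theorem 3.* Algorithm 1 runs in polynomial time. Its revenue is at least UNI, and by Lemma 3(b) it is at least the best score divided by $32\Delta$. Since $\Delta=O(\log\lambda)$, Lemmas 3(a) and 7 show that it is an $O(\log\lambda)$-approximation.

If $n\le m^{\log m}$, then $\log\lambda=O(\log\log m)$. Otherwise we use Theorem 2 with $h=\lfloor\log m\rfloor$, whose running time is then polynomial. □

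## 5 Conclusion

Under the complexity assumptions of Corollary 1, the approximability of the highway problem with global envy-freeness is $\Theta(\log B)$ in terms of the valuations and $\Theta(\log\log m)$ in terms of the highway. The lower bounds persist if (1) is required only for requested intervals: replace every bidder by $m^2$ copies, and add one bidder with valuation 1 for each interval.

We do not know whether Theorem 3 can be derandomized, and we have not tried to reduce the large degree of its polynomial running time. Our algorithms also leave open the case of limited availability.

## A Proof of Lemma 4

We begin with a fact about intersecting families.

**Lemma 8.** *A family $\mathcal F$ that contains a fraction $\mu>0$ of all subsets of a finite set $R$ has three members, not necessarily distinct, with at most $3\log(1/\mu)$ common elements.*

*Proof.* We generate three sets, each uniform in $\mathcal F$, deciding on the elements of $R$ one at a time. At a given element, let $\pi_i$ be the probability that a uniform member of $\mathcal F$ contains it, conditioned on the earlier decisions for the $i$-th set. Couple the three decisions so that all three sets receive the element with probability $\max\{0,\pi_1+\pi_2+\pi_3-2\}$.

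Let $\eta$ be the binary entropy function. Since $1-\eta(\pi)\ge2(\pi-\frac12)^2\ge\max\{0,\pi-\frac23\}$, this probability is at most $\sum_i(1-\eta(\pi_i))$. By the chain rule for entropy, the sum of $1-\eta(\pi_i)$ over all elements has expectation $|R|-\log|\mathcal F|=\log(1/\mu)$, for each $i$. So the expected size of the intersection is at most $3\log(1/\mu)$. □

*Proof of Lemma 4.* Call $u$ *heavy* if $(u,T)$ belongs to the given set of tests for at least an $\alpha/2$ fraction of the sets $T\subseteq R_u^+$. At least an $\alpha/2$ fraction of all $u$ are heavy. For each heavy $u$, Lemma 8 gives three such sets $T$ whose intersection $\Lambda_u$ has at most $t-1$ elements. For a neighbor $v$ of $u$, let $\Lambda_u|_v\subseteq R_v$ be the set of their restrictions to $v$.

Suppose that for every $v$ adjacent to a heavy tuple, the sets $\Lambda_u|_v$ of all adjacent heavy $u$ have a common element $a_v$. Choose $a_u$ uniformly from $\Lambda_u$ for each heavy $u$, and make the remaining choices arbitrarily. Then $a_u$ restricts to $a_v$ with probability at least $\alpha/(2t)>2^{-\beta\ell}$, a contradiction.

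Hence there is a $v$, adjacent to some heavy tuple, for which these sets have empty intersection. Select one adjacent heavy $u$. For each element of $\Lambda_u|_v$, select an adjacent heavy $u'$ such that $\Lambda_{u'}|_v$ misses it. This gives at most $t$ heavy tuples. To every $b\in R_v$ we can assign one of them, $u(b)$, with $b\notin\Lambda_{u(b)}|_v$.

Our tests are the three tests of each selected tuple. For a selected $u$, consider any $a\in R_u$ with $u(a|_v)=u$. Then $a\notin\Lambda_u$, so we can assign $a$ to one of the three tests $(u,T)$ with $a\notin T$. Let $\chi_i$ be the indicator of the elements assigned to the $i$-th test. It vanishes on $T_i$.

For $\omega\in\Omega$, only the tests of the tuple $u(\omega|_v)$ can have $\chi_i(\omega)=1$, and exactly one of them does. Thus $\sum_i\chi_i=1$ on $\Omega$. □
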